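# The Sharp Threshold for Recovering Cluster Correspondences under an Unknown Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning two clustered datasets requires a transformation between them and a pairing of their clusters. Lee, Dabagia, Dyer and Rozell gave a criterion for recovering the pairing when the transformation is orthogonal and each cluster has $n$ points in a subspace of dimension $d>4$. It asks for a squared Wasserstein margin of order $n^{-2/d}$. We determine the optimal margin. For $S$ clusters and failure probability $\delta$, it is
$$\sqrt{\log(S/\delta)/n}+\big(\log(S/\delta)/n^3\big)^{1/d},$$
up to constants depending only on $d$. The upper bound holds for every $d\ge1$, in every ambient dimension, and under a weaker notion of margin. The matching lower bound, valid under mild limits on $S$ and $\delta$, holds even when the transformation is known. An unknown rotation therefore costs only a constant factor. We also show that the original hierarchical transport program cannot attain this threshold uniformly in $S$.

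## 1 Introduction

Datasets that describe the same phenomenon often arrive in different coordinates, with unrelated cluster labels. Lee, Dabagia, Dyer and Rozell [1] proposed Hierarchical Wasserstein Alignment (HiWA) to find an orthogonal map and a pairing of the clusters together. Their main result, Theorem 4.1 of [1], concerns clusters of $n$ points in subspaces of dimension $d>4$. It states that HiWA finds the pairing with probability $1-\delta$ once a margin between mismatched and matched clusters exceeds a constant times
$$n^{-2/d}+\sqrt{\log(1/\delta)/n}. \tag{1}$$

This is the accuracy to which empirical transport costs approximate the true ones. We show that the pairing can be found well below this accuracy. For $S$ clusters, the optimal threshold is
$$\rho:=\sqrt{\frac Ln}+\Big(\frac L{n^3}\Big)^{1/d},\qquad L:=\log\frac S\delta. \tag{2}$$
For fixed $S$ and $\delta$, the number of points per cluster needed at margin $\Delta$ falls from $\Delta^{-d/2}$ to $\Delta^{-\max(2,d/3)}$, and no method needs fewer. Our guarantee covers every $d\ge1$. It also applies when the clusters have identical shapes and differ only in their arrangement.

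The main difficulty is that (2) contains no $\log n$, although polynomially many rotations must be examined. We resolve it with a dichotomy. Where many rotations remain plausible, each observation can be reused under all of them, which lowers the variance of the test. Where few remain, there is little to search.

## 2 Background and related work

**Estimating transport costs.** The rate (1) comes from bounds of Weed and Bach [2]. Later work showed that $n^{-2/d}$ is the worst-case rate for estimating $W_2^2$ when $d>4$, up to logarithms [3, 4]. The empirical Gromov–Wasserstein cost has the same rate [5]. Better uniform estimates of the costs therefore cannot improve the exponent in (1).

**Alignment and matching.** Sharp separation conditions are known for matching noisy vectors [6]. Recovery results are known for point clouds that are noisy copies of each other [7]. In our problem the two samples are independent. Pal, Sen and Wong [8] study Wasserstein alignment of distributions and ask about its sample complexity. Syrota et al. [9] prove consistency of isometric alignment from independent samples, without a rate.

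**Distribution testing.** The closest results concern two distributions in known common coordinates. Do Ba et al. [10] test closeness in $W_1$ at distance $\varepsilon$ with about $\varepsilon^{-2d/3}$ samples for large $d$. Lee, Kim and Park [11] determine the $W_p$ two-sample testing radius on the cube up to constants, at fixed error levels. The exponent $3/d$ and the reduction to histograms come from this line of work. Diakonikolas et al. [12] found the optimal dependence on the error probability for discrete distributions.

Running such tests over a net of rotations replaces $L$ by $L+\log n$. We use that argument when $L$ is large. For smaller $L$, including fixed $S$ and $\delta$, it is not sharp.

**Techniques we build on.** Our statistics are weighted $\ell_2$ statistics in the spirit of [13]. Using a preliminary sample to locate heavy cells goes back to [14, 15]. Our lower bound adapts the heavy and light atoms of [14, 15], and the high-confidence argument of [12], to matching. We also use maximum-determinant bases, known as barycentric spanners [16].

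## 3 Alignment by confidence sets

**Preliminaries and notation.** Let $S\ge2$, $\delta\le1/10$ and $1\le d\le D$. The clusters $\mu_1,\dots,\mu_S,\nu_1,\dots,\nu_S$ are probability measures on the unit ball of $\mathbb R^D$. Each lies in its own unknown subspace of dimension at most $d$. We observe $n$ points from each, all independent, with empirical measures $\hat\mu_i,\hat\nu_j$.

We write $R\mu$ for the image of $\mu$ under a matrix $R$, $\|\cdot\|$ for the operator norm, and TV for total variation distance. Every element of $O(D)$ is called a rotation. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$.

The datasets are *congruent* if $\nu_{\pi^\star(i)}=R^\star\mu_i$ for all $i$, for some permutation $\pi^\star$ and some $R^\star\in O(D)$. This is the setting of the proof in [1], which takes the population costs of matched clusters to be zero and inherits boundedness from [2]. Up to normalization, HiWA minimizes
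$$H(\pi,R)=\sum_iW_2^2(R\hat\mu_i,\hat\nu_{\pi(i)}).$$

**Two margins.** For congruent datasets, put $C_{ij}=\min_RW_2^2(R\mu_i,\nu_{\pi^\star(j)})$ and define
$$\Delta=\min_{i\ne j}\,(C_{ij}+C_{ji}-C_{ii}-C_{jj}),\qquad 
\Gamma=\min_{\pi\ne\pi^\star}\ \min_{R\in O(D)}\ \max_i\,W_2^2(R\mu_i,\nu_{\pi(i)}).$$
The criterion of [1] compares the empirical version of $\Delta$ with (1). Since $C_{ii}=0$ and $C_{ij}=C_{ji}$, we have $\Gamma\ge\Delta/2$.

The margin $\Gamma$ is positive exactly when the distributions determine $\pi^\star$. For example, three point masses on the unit sphere with distinct mutual distances have $\Delta=0<\Gamma$.

**Overview.** For each pair of clusters we keep the rotations that the data cannot refute. We then look for one global rotation compatible with these sets. The following proposition is the core of the paper.

**Proposition 3.1 (Confidence set for a rotation).** *Fix a constant $a\ge1$, and let $\mu,\nu$ be probability measures on the unit ball of $\mathbb R^d$. From $n$ samples of each, a randomized procedure constructs a finite set $\mathcal A\subset O(d)$ such that, with probability at least $1-e^{-3L}$:*

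1. *Every $R\in\mathcal A$ satisfies $W_2^2(R\mu,\nu)\le C_{d,a}\,\rho$.*
2. *Every $R^\star\in O(d)$ with $\mathrm{TV}(R^\star\mu,\nu)\le aL/n$ is within $n^{-5}$ of $\mathcal A$.*

**Algorithm 1.**

1. For each cluster, choose a $d$-dimensional subspace containing the first half of its sample. Let $A_i,B_j\in\mathbb R^{D\times d}$ be orthonormal bases of the source and target subspaces.
2. Using the second halves, apply Proposition 3.1 to $A_i^\top\mu_i$ and $B_j^\top\nu_j$ for all $i,j$. Call the resulting sets $\mathcal A_{ij}$.
3. Fix a large constant $K$. Call $(\pi,R)$ *admissible* if, for each $i$, some $Q\in\mathcal A_{i\pi(i)}$ satisfies
$$\int|Rx-B_{\pi(i)}QA_i^\top x|^2\,d\hat\mu_i(x)\le K\sqrt{L/n}. \tag{3}$$
4. Return an admissible pair $(\hat\pi,\hat R)$, or report that none exists.

## 4 Theoretical guarantees for correspondence recovery

We first give a sufficient margin and then show that it is necessary. Complete proofs are in the Supplementary Materials.

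**Theorem 4.1 (Optimal correspondence criterion).** *For every $d\ge1$ there is a constant $C_d$ such that, for all $D,S,n,\delta$ as above, the following hold with probability at least $1-\delta$.*

*(a) Every admissible pair satisfies $\max_iW_2^2(R\mu_i,\nu_{\pi(i)})\le C_d\,\rho$.*

*(b) If the datasets are congruent, then $(\pi^\star,R^\star)$ is admissible.*

*Consequently, for congruent datasets, Algorithm 1 returns $\hat\pi=\pi^\star$ whenever $\Gamma>C_d\rho$, and in particular whenever $\Delta>2C_d\rho$.*

*Proof sketch.* We compare smoothed histograms of $R\mu$ and $\nu$ at all dyadic scales. At coarse scales, polynomial approximation makes the cost of searching over $R$ independent of $n$. At fine scales, we group the cells by the number $m$ of separated preimages they have under the surviving rotations. Reusing a sample under these rotations divides the variance in a group by $m$, while the search within that group has entropy $O(1+\log m)$. The resulting errors are summable over dyadic $m$. (Supplementary Materials, Section A.) ∎

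Part (a) bounds the alignment error without any margin or congruence assumption. When $\Delta$ exceeds a large enough multiple of $\rho$, the search over $O(D)$ is unnecessary: $\mathcal A_{ij}$ is nonempty exactly when $j=\pi^\star(i)$.

The next theorem shows that the dependence on $n$, $S$ and $\delta$ is optimal for both margins.

**Theorem 4.2 (Matching lower bound).** *For every $d\ge1$ there is $c_d>0$ with the following property. Suppose that $L\le c_dn$ and $\log S\le(n/L)^{d/4}$. For every estimator $\hat\pi$ there are congruent datasets with $R^\star=I$ and $2\Gamma\ge\Delta\ge c_d\rho$ for which $\mathbb P(\hat\pi\ne\pi^\star)>\delta$.*

*Proof sketch.* We group the clusters in pairs and swap each pair independently. A small mass imbalance hides a swap at margin $\sqrt{L/n}$. Shared heavy atoms and private light atoms hide it at margin $(L/n^3)^{1/d}$. (Supplementary Materials, Section B.) ∎

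Both hypotheses hold for large $n$ whenever $S/\delta\le\exp(n^{1/5})$.

Finally, a sharper analysis of HiWA could not have given Theorem 4.1. Its objective adds up the noise of all the clusters.

**Proposition 4.3 (Failure of the summed objective).** *There are congruent datasets with $S=n^2$ and $\Delta\gtrsim(\log n)^{-5}$ for which, with probability at least $1/2-o(1)$, no minimizer of $H$ has $\pi=\pi^\star$. The clusters can have dimension exactly $d$.*

On these datasets $\rho$ is polynomially small, so Algorithm 1 succeeds. The proof is in Section C of the Supplementary Materials.

## 5 Conclusion

We have determined, up to constants, the margin needed to pair congruent low-rank clusters. Neither the unknown rotation nor the ambient dimension affects its order. The result is statistical: Algorithm 1 searches a large net and is not meant as a practical solver. We leave open the threshold for approximately congruent datasets, and the exact threshold of HiWA when $S$ is fixed.

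---

# Supplementary Materials

## A Proof of Theorem 4.1

Parts 1–5 prove Proposition 3.1. Constants there may also depend on $a$, which is later chosen as a function of $d$.

Fix an $n^{-5}$-net $\mathcal O\subset O(d)$ with $\log|\mathcal O|\lesssim\log(2n)$. Call $R\in\mathcal O$ *faithful* if it is within $n^{-5}$ of some $R^\star$ with $\mathrm{TV}(R^\star\mu,\nu)\le aL/n$. We construct $\mathcal A\subset\mathcal O$ containing every faithful rotation.

If $L>cn$, then $\rho\gtrsim1$ and $\mathcal A=\mathcal O$ works. We therefore assume $L\le cn$ for a small $c$, which also makes $n$ large. We split the samples $X\sim\mu$ and $Y\sim\nu$ into six batches and write $n$ for the batch size. This affects only constants.

### A.1 Part 1: Reduction to smoothed histograms

Let $J$ be the largest integer with $2^{Jd}\le n^{3/2}/\sqrt L$, so that $4^{-J}\asymp(L/n^3)^{1/d}$. At level $j\in\{0,\dots,J\}$, put
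$$h=2^{-j},\qquad G=h\mathbb Z^d\cap[-1,1]^d,\qquad k=|G|\asymp2^{jd}.$$
To each node $y\in G$ attach the function
$$\phi_y(x)=\prod_{i=1}^d\big(1-|x_i-y_i|/h\big)_+.$$
On the cube, $\Phi_j(x)=(\phi_y(x))_{y\in G}$ is a probability vector with at most $2^d$ nonzero entries. It is $O(1/h)$-Lipschitz into $\ell_1$. Suppressing the level, write
$$p_R=\mathbb E\,\Phi_j(RX),\qquad q=\mathbb E\,\Phi_j(Y),\qquad\theta_R=p_R-q.$$
At every level,
$$\|\theta_R\|_1\lesssim L/n\quad\text{for faithful }R. \tag{4}$$

The next lemma is the dyadic bound of [2, Proposition 1], adapted to these functions.

**Lemma A.1.** *For probability measures $\alpha,\beta$ on the cube, let $\alpha_j=\int\Phi_j\,d\alpha$ and $\beta_j=\int\Phi_j\,d\beta$. Then*
$$W_2^2(\alpha,\beta)\lesssim4^{-J}+\sum_{j=0}^J4^{-j}\|\alpha_j-\beta_j\|_1.$$

*Proof.* The map $\Phi_{j-1}$ is multi-affine on each level-$j$ cell, so $\Phi_{j-1}(x)=\sum_{y\in G}\phi_y(x)\Phi_{j-1}(y)$. Thus the Markov kernel $y\mapsto\Phi_{j-1}(y)$ carries $\alpha_j$ to $\alpha_{j-1}$ and $\beta_j$ to $\beta_{j-1}$, moving mass by $O(2^{-j})$.

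Move both measures to level $J$ using $\Phi_J$. Pair off as much mass as possible at each node, move the rest to the next coarser level, and repeat. By induction, the masses unpaired after level $j$ are $(\alpha_j-\beta_j)_\pm$.

Mass paired at level $j$ has traveled $O(2^{-j})$. For $j<J$ its amount is at most $\|\alpha_{j+1}-\beta_{j+1}\|_1$. Pair the mass left after level $0$ arbitrarily. ∎

### A.2 Part 2: The regime $L\ge\log^4n$

We use [12, Theorem 1.2]. For distributions $p,q$ on $k$ points, there is a test that distinguishes $p=q$ from $\mathrm{TV}(p,q)\ge\varepsilon$, with both errors at most $e^{-s}$, from
$$O\big(k^{2/3}s^{1/3}\varepsilon^{-4/3}+(\sqrt{ks}+s)\varepsilon^{-2}\big)$$
samples.

For each $R\in\mathcal O$ and each level, round the points $RX$ and $Y$ to random nodes according to $\Phi_j$. This gives samples from $p_R$ and $q$. Run the test with $s$ a large multiple of $L$ and
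$$\varepsilon_j=C\big(k^{1/2}L^{1/4}n^{-3/4}+k^{1/4}L^{1/4}n^{-1/2}+\sqrt{L/n}\big),$$
accepting automatically if $\varepsilon_j\ge1$. Let $\mathcal A$ consist of the rotations accepted at every level.

Suppose that $R$ is faithful, and let $m$ be the normalization of $p_R\vee q$. By (4), both $p_R$ and $q$ are at most $(1+CL/n)m$. Hence the test rejects with probability at most $e^{2CL-s}$.

There are $e^{O(L)}$ tests. With probability at least $1-e^{-3L}$, all faithful rotations therefore survive, and every survivor has $\|\theta_R\|_1\le2\varepsilon_j$ at every level.

It remains to bound $\sum_j4^{-j}\varepsilon_j$, one term of $\varepsilon_j$ at a time.

- For $d>4$, the first term gives an increasing geometric series with sum $O(4^{-J})$. For $d\le4$, it gives $O(L^{1/4}n^{-3/4}\log n)$.
- For $d>8$, the second term gives $O(4^{-J}(L/n)^{1/8})$. For $d\le8$, it gives $O(L^{1/4}n^{-1/2}\log n)$.
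- The third term gives $O(\sqrt{L/n})$.

All of these are $O(\rho)$, because $\log n\le L^{1/4}$. Lemma A.1 proves Proposition 3.1 in this regime.

### A.3 Part 3: A first uniform bound for $L<\log^4n$

In Parts 3–5 we assume $L<\log^4n$, and $\tilde O$ hides powers of $\log n$. Fix a level $j$ and put
$$\tau=\frac{\log^4n}n,\qquad r=L+j,\qquad r'=L+J-j,\qquad\sigma=\sqrt{r/n}.$$
Then $\log k\lesssim r$ and $r,r'\lesssim n\tau$.

Call an event *likely* if it fails with probability at most $e^{-5r}+e^{-5r'}$, conditionally on the earlier batches and their likely events. We use fewer than ten such events per level. They therefore hold at all levels together with probability at least $1-e^{-3L}$.

Products and inequalities between vectors are entrywise. We write $\langle u,v\rangle_w=\sum_yw_yu_yv_y$, with norm $\|\cdot\|_w$.

We need two concentration bounds. The first is Dudley's entropy bound combined with McDiarmid's inequality [17]. Suppose that functions $f_\omega$, indexed by a subset of $O(d)^2$, are bounded by $b$ and are $\Lambda$-Lipschitz in $\omega$, with $\Lambda\ge b$. Then, with probability at least $1-e^{-s}$,
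$$\sup_\omega|\hat{\mathbb E}f_\omega-\mathbb Ef_\omega|\lesssim b\sqrt{\big(s+\log(2\Lambda/b)\big)/n}, \tag{5}$$
where $\hat{\mathbb E}$ is the sample mean. The second is the following lemma.

**Lemma A.2.** *Let $u,w\in\mathbb R_+^k$ satisfy $w\le1/\tau$ and $wu\lesssim1$, and let $1\le s\lesssim n\tau$. Let $\zeta,\zeta'$ be random vectors with*
$$\mathbb E|\zeta|\le u,\qquad\mathbb E|\zeta'|\le u,\qquad\|\zeta\|_1\lesssim\eta\le1,\qquad\|\zeta'\|_1\lesssim1.$$
*Let $z,z'$ be independent centered averages of $n$ independent copies of $\zeta$ and $\zeta'$, respectively. For fixed $\theta$ with $|\theta|\le u$, with probability at least $1-Ce^{-s}$,*
$$|\langle z,\theta\rangle_w|\lesssim\sqrt{\frac sn}\,\|\theta\|_w+\frac sn,\qquad|\langle z,z'\rangle_w|\lesssim\frac{\sqrt{\eta s}}n\|wu\|_2+\frac sn.$$

*Proof.* For fixed $v$, Cauchy–Schwarz gives $\mathbb E\langle\zeta,v\rangle^2\lesssim\eta\|\sqrt u\,v\|_2^2$. Bernstein's inequality then gives
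$$|\langle z,v\rangle|\lesssim\sqrt{\eta s/n}\,\|\sqrt u\,v\|_2+\|v\|_\infty s/n. \tag{6}$$
Taking $v=w\theta$ proves the first bound.

For the second, condition on $z'$ and take $v=wz'$. Bernstein's inequality in each coordinate, with $s+\log k\lesssim n\tau$, gives
$$\|v\|_\infty\lesssim\max_yw_y(\sqrt{u_y\tau}+\tau)\lesssim1.$$
The vector $\sqrt u\,w\zeta'$ has norm $O(\tau^{-1/2})$ and variance $O(1)$ in every unit direction. Its expected squared norm is $O(\|wu\|_2^2)$. Talagrand's inequality [17, Chapter 12] therefore yields
$$\|\sqrt u\,v\|_2\lesssim\frac{\|wu\|_2}{\sqrt n}+\sqrt{\frac sn}+\frac s{n\sqrt\tau}\lesssim\frac{\|wu\|_2+\sqrt s}{\sqrt n}.$$
Substitute these two bounds in (6). ∎

**Screening.** For each node choose a polynomial $P_y$ of degree at most $k^C$ that, on the cube, is $O(k)$-Lipschitz and satisfies $|P_y-\phi_y|\le k^{-2}$. Tensor-product Bernstein polynomials have these properties. Put
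$$g_R(y)=\int(\phi_y-P_y)\,d(R\mu-\nu).$$
Let hats denote estimates from batch 1. Define $\bar q=\hat q+\tau+1/k$ and
$$\mathcal A_0=\{R\in\mathcal O:\ \hat p_R\le K_0\bar q,\ \ \|\hat g_R\|_\infty\le K_0k^{-2}\sigma\}.$$

By Bernstein's inequality and a union bound, it is likely that $\hat q+\tau\asymp q+\tau$ and $\hat p_R+\tau\asymp p_R+\tau$ for all $R\in\mathcal O$. By (5), it is likely that $\|\hat g_R-g_R\|_\infty\lesssim k^{-2}\sigma$ for all $R$.

A faithful $R$ has $p_R\le q+C\tau$ by (4). Since $k\lesssim n^{3/2}$, it also has
$$\|g_R\|_\infty\lesssim k^{-2}L/n+kn^{-5}\lesssim k^{-2}\sigma.$$
For a large constant $K_0$, the set $\mathcal A_0$ thus contains all faithful rotations, and
$$p_R+q\lesssim\bar q,\qquad\|g_R\|_\infty\lesssim k^{-2}\sigma\qquad(R\in\mathcal A_0). \tag{7}$$

**A weighted test.** Let $\theta_R+z_R$ and $\theta_R+z_R'$ be the averages of $\Phi_j(RX)-\Phi_j(Y)$ over batches 2 and 3. Put $w=1/\bar q$ and $t=r\sqrt{k\wedge n}/n$, and define
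$$\mathcal A_1=\{R\in\mathcal A_0:\ \langle\theta_R+z_R,\theta_R+z_R'\rangle_w\le K_1t\}.$$

**Lemma A.3.** *For a large constant $K_1$, it is likely that $\mathcal A_1$ contains all faithful rotations and that $\|\theta_R\|_w^2\lesssim t$ on $\mathcal A_1$.*

*Proof.* By (4), a faithful rotation has $\|\theta_R\|_w^2\lesssim(L/n)^2/\tau\le t$. It therefore suffices to prove, for all $R\in\mathcal A_0$,
$$\big|\langle\theta_R,z_R+z_R'\rangle_w+\langle z_R,z_R'\rangle_w\big|\le\tfrac12\|\theta_R\|_w^2+Ct. \tag{8}$$

For one rotation, apply Lemma A.2 with $u=p_R+q$ and $s$ a large multiple of $r$. By (7),
$$\|wu\|_2^2\lesssim\min\Big(k,\sum_yw_yu_y\Big)\lesssim k\wedge n.$$
This gives (8). Since $\log k\lesssim r$, it is likely that (8) holds on any prescribed set of $k^C$ rotations in $\mathcal A_0$. We now reduce to such a set.

By (5), it is likely that, for all $R,R'$,
$$\|z_R\|_\infty\lesssim\sigma,\qquad\|z_R-z_{R'}\|_\infty\lesssim k^{-2}\sigma\ \text{ whenever }\|R-R'\|\le k^{-3},$$
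and that the same holds for $z'$. Since $1/3\le w\le k$, we have $\|v\|_\infty\lesssim\|v\|_w\le k\|v\|_\infty$. Thus Cauchy–Schwarz proves (8) whenever $\|\theta_R\|_w\ge C'k\sigma$, for a large constant $C'$.

Consider the remaining rotations. Each coordinate of $\theta_R-g_R$ is $O(k\sigma)$, and it is a polynomial of degree at most $k^C$ in the entries of $R$. Classify these rotations by the signs of the $O(k^4)$ polynomials
$$\theta_R(y)-g_R(y)-ik^{-2}\sigma,\qquad y\in G,\quad i\in\mathbb Z,\quad|i|\le Ck^3.$$
Any $N$ real polynomials of degree at most $b$ in $v$ variables have at most $(CNb)^v$ sign patterns (Warren's bound, in the form of [18]). So there are at most $k^C$ classes. This remains true after we refine them to have diameter at most $k^{-3}$. The classes do not depend on batches 2 and 3.

By (7), the vectors $\theta_R,z_R,z_R'$ vary within a class by $O(\sigma/k)$ in $\|\cdot\|_w$. Their norms are $O(k\sigma)$. Both sides of (8) therefore vary by $O(\sigma^2)=O(t)$, and one representative per class suffices. ∎

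### A.4 Part 4: The geometry of the surviving rotations

At the finest levels Lemma A.3 loses logarithmic factors. To remove them, we count the separated preimages of each node under the surviving rotations. The next lemma says that a few rotations witness all these counts, and that nodes with small counts distinguish few rotations.

**Lemma A.4.** *Let $\mathcal B\subset O(d)$ be finite and nonempty, let $M\ge1$ be an integer, and put $\kappa=2\sqrt d\,h$. There are a set $F\subset\mathcal B$ with $|F|\lesssim M^d\log(2/h)$ and a function $m:G\to\{1,\dots,M\}$ with the following properties.*

*(i) For each $y$, the set $\{R^\top y:R\in F\}$ contains $m(y)$ points at mutual distances greater than $\kappa$.*

*(ii) For $1\le m_0<M$ and $0<\eta\le1$, the set $\mathcal B$ splits into at most $(Cm_0/\eta^d)^d$ classes. Within a class, $\|R-R'\|\le\eta$, and $|(R-R')^\top y|\le\eta h$ whenever $m(y)\le m_0$.*

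*Proof.* For $E\subset G$, let $E^+=E\cup\{he_1,\dots,he_d\}$. Let $v(E)$ be the largest absolute determinant of $d$ vectors of $E^+$, and call a maximizing tuple a *basis for $E$*. Then $h^d\le v(E)\le d^{d/2}$. If $E\subset E'$, Cramer's rule shows that every vector of $(E')^+$ has coordinates of absolute value at most $v(E')/v(E)$ in that basis.

Give each node a list of points, initially empty. Call the node *open* while its list has fewer than $M$ entries. Repeat the following round as long as possible.

- Choose $R\in\mathcal B$ such that, for some open $y$, the point $R^\top y$ is farther than $2\kappa$ from the list of $y$. Add $R$ to $F$.
- For every open $y$ such that $R^\top y$ is farther than $\kappa$ from its list, append $R^\top y$ to that list.

The first round gives every list an entry. Each round lengthens some list, so the process stops. Let $m(y)$ be the final length of the list of $y$. Property (i) is immediate.

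To bound $|F|$, let $R_i$ be the rotation chosen in round $i$, and let $E_i$ be the set of nodes open at its start. The sets $E_i$ decrease. Group the rounds by the value of $\lfloor\log_2v(E_i)\rfloor$. There are $O(\log(2/h))$ groups.

Fix a group, and let $b_1,\dots,b_d$ be a basis for its last set $E_i$. For any round $i$ of the group, $R_i^\top b_s$ lies within $\kappa$ of the final list of $b_s$, or within $h$ of the origin if $b_s$ is one of the added vectors. It therefore lies in a fixed union of $CM$ sets of diameter $\kappa/(2d)$.

If the group had more than $(CM)^d$ rounds, two rounds $i<i'$ would use the same sets for every $s$. Nodes of $E_{i'}$ have coordinates at most $2$ in absolute value, so
$$|(R_i-R_{i'})^\top y|\le\kappa\qquad(y\in E_{i'}).$$
Round $i$ left $R_i^\top y$ within $\kappa$ of the list of each such $y$. Thus $R_{i'}$ could not have been chosen. This proves the bound on $|F|$.

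For (ii), take a basis $b_1,\dots,b_d$ for $E=\{y:m(y)\le m_0\}$. These nodes are open when the process stops. Hence each set $\{R^\top b_s:R\in\mathcal B\}$ is covered by $m_0$ balls of radius $2\kappa$, and so by $Cm_0/\eta^d$ sets of diameter $\eta h/d^2$.

Classify rotations by the sets containing the $d$ points $R^\top b_s$. Within a class, $|(R-R')^\top y|\le\eta h/d$ for all $y\in E^+$. Taking $y=he_1,\dots,he_d$ also gives $\|R-R'\|\le\eta$. ∎

### A.5 Part 5: Removing the logarithms

If $\mathcal A_1$ is empty, set $\mathcal A_2=\emptyset$. Otherwise apply Lemma A.4 to $\mathcal A_1$, with $M=2^{l_0}$ the least power of two that is at least $\log n$. Then $|F|=\tilde O(1)$.

Call a node *light* if $\bar q_y\le3\tau$. By (7) and Lemma A.3, every $R\in\mathcal A_1$ satisfies
$$p_R+q\lesssim\tau\ \text{ on light nodes},\qquad\sum_{y\text{ light}}\theta_R(y)^2\lesssim\tau t=\tilde O(n^{-3/2}). \tag{9}$$
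*Mark* a node $y$ if $\phi_y(RX)>0$ for some $R\in F$ and some source point $X$ in batch 4. Let $U$ be the set of light unmarked nodes.

**Lemma A.5.** *It is likely that $\sum_{y\in U}m(y)q_y^2\lesssim1/n$.*

*Proof.* First consider the light nodes with $p_R(y)<q_y/2$ for some $R\in F$. By (9), they contribute at most
$$4M\sum_{R\in F}\sum_{y\text{ light}}\theta_R(y)^2=\tilde O(n^{-3/2}).$$

Let $y$ be any other light node. Each event $\{\phi_y(RX)>0\}$ with $R\in F$ has probability at least $q_y/2$, and it forces $|X-R^\top y|<\kappa/2$. By Lemma A.4(i), $m(y)$ of these events are disjoint. The expected contribution of $y$ is thus at most
$$m(y)q_y^2\,e^{-nm(y)q_y/2}\le q_y/n.$$
So the whole sum has expectation $O(1/n)$.

Changing one sample changes the status of at most $2^{d+1}|F|$ nodes, each contributing $O(M\tau^2)$. McDiarmid's inequality makes it likely that the deviation from the mean is $\tilde O(n^{-3/2})$. ∎

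Now let $z_R,z_R'$ be the centered averages from batches 5 and 6. Write $\langle\cdot,\cdot\rangle_U$ for the unweighted inner product over $U$. Put $t'=\sqrt{r'}\,n^{-3/2}$ and define
$$\mathcal A_2=\{R\in\mathcal A_1:\ \langle\theta_R+z_R,\theta_R+z_R'\rangle_U\le K_2t'\}.$$

**Lemma A.6.** *For a large constant $K_2$, it is likely that $\mathcal A_2$ contains all faithful rotations and that $\|\theta_R\|_U^2\lesssim t'$ on $\mathcal A_2$.*

*Proof.* Faithful rotations have $\|\theta_R\|_U^2=\tilde O(n^{-2})$ by (4). It suffices to show that the statistic differs from $\|\theta_R\|_U^2$ by $O(t')$ throughout $\mathcal A_1$.

*Linear terms.* Apply Lemma A.2 with $w=\mathbf 1_U/\tau$ and $s\asymp n\tau$, and take a union bound over $\mathcal A_1$. By (9),
$$|\langle\theta_R,z_R+z_R'\rangle_U|\lesssim\tau\|\theta_R\|_U+\tau^2=\tilde O(n^{-7/4}).$$

*Variance.* For $0\le l\le l_0$, let
$$U_l=\{y\in U:2^l\le m(y)<2^{l+1}\},\qquad Z_l(R)=\langle z_R,z_R'\rangle_{U_l}.$$
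Lemma A.5 and (9) give
$$\|p_R+q\|_{U_l}\le2\|q\|_{U_l}+\tilde O(n^{-3/4})\lesssim(2^ln)^{-1/2}\qquad(R\in\mathcal A_1). \tag{10}$$

*Entropy.* Equip $\mathcal A_1$ with the pseudometric
$$d_l(R,R')=\sup_{|x|\le1}\sum_{y\in U_l}|\phi_y(Rx)-\phi_y(R'x)|.$$
Put $H_l=l+1$ for $l<l_0$, and $H_{l_0}=M$. We claim that, for every $i\ge0$, there is a $2^{-i}$-net $\mathcal N_i\subset\mathcal A_1$ with
$$\log|\mathcal N_i|\lesssim H_l+i. \tag{11}$$
For $l=l_0$, take all of $\mathcal A_1$. For $l<l_0$, use the classes of Lemma A.4(ii) with $m_0=2^{l+1}-1$. Suppose that $R,R'$ share a class, that $y\in U_l$, and that $\phi_y(Rx)>0$. Then
$$|Rx-R'x|\le\|R-R'\|\,|x-R^\top y|+|(R-R')^\top y|\lesssim\eta h.$$
The same bound holds if $\phi_y(R'x)>0$. At most $2^{d+1}$ terms in the sum defining $d_l$ are nonzero, so $d_l(R,R')\lesssim\eta$. Taking $\eta=c2^{-i}$ proves (11).

*Chaining.* Let $I=\lceil\log n\rceil$ and take $\mathcal N_I=\mathcal A_1$, which is consistent with (11). Link each $R\in\mathcal N_i$ to a nearest $R'\in\mathcal N_{i-1}$. Then
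$$Z_l(R)-Z_l(R')=\langle z_R-z_{R'},z_R'\rangle_{U_l}+\langle z_{R'},z_R'-z_{R'}'\rangle_{U_l}.$$
Each difference on the right is a centered average of $\Phi_j(RX)-\Phi_j(R'X)$. Restrict all vectors to $U_l$ and apply Lemma A.2 with
$$w=1/\tau,\qquad u=p_R+p_{R'}+q,\qquad\eta=2^{-i},\qquad s=C(r'+H_l+i)\lesssim n\tau.$$
By (10), the increment is at most a constant times
$$2^{-(i+l)/2}\sqrt{r'+H_l+i}\;n^{-3/2}+\tau^2.$$
The same bound with $i=0$ holds for $|Z_l|$ on $\mathcal N_0$. By (11), it is likely that these bounds hold for all $l$, all $i$ and all links. Summing them gives
$$\sup_{R\in\mathcal A_1}|\langle z_R,z_R'\rangle_U|\lesssim n^{-3/2}\sum_{l=0}^{l_0}2^{-l/2}\sqrt{r'+H_l}+\tilde O(n^{-2})\lesssim t'.$$
For the last group we used $2^{-l_0}H_{l_0}=1$. ∎

**Summing over levels.** Let $\mathcal A$ be the intersection of the sets $\mathcal A_2$ over all levels. It contains every faithful rotation. Fix $R\in\mathcal A$.

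At each level, at most $1/\tau$ nodes are not light, and at most $2^dn|F|$ are marked. Hence $|G\setminus U|=\tilde O(k\wedge n)$. Also $\sum_{y\notin U}\bar q_y\le2+\tau|G\setminus U|$. Apply Cauchy–Schwarz, using Lemma A.3 outside $U$ and Lemma A.6 on $U$:
$$\|\theta_R\|_1\lesssim\sqrt{r/n}\,(k\wedge n)^{1/4}+\tilde O\big((k\wedge n)^{1/2}n^{-3/4}\big)+k^{1/2}(r')^{1/4}n^{-3/4}.$$
Multiply by $4^{-j}\asymp k^{-2/d}$ and sum over $j$. Put $\beta=\frac14+\min(\frac12,\frac2d)$.

- The first term gives $O(\sqrt{L/n})$ for $d\le7$, since $\sum_j2^{-j(2-d/4)}\sqrt{L+j}\lesssim\sqrt L$. For $d\ge8$ it gives $\tilde O(n^{-\beta})$.
- The second term gives $\tilde O(n^{-\beta})$.
- The third term gives $\tilde O(n^{-\beta})$ for $d\le4$. For $d>4$ it gives at most a constant times
$$4^{-J}\sum_{i\ge0}2^{-i(d/2-2)}(1+i/L)^{1/4}\lesssim4^{-J}.$$

For every $d$ we have $\beta>\min(\frac12,\frac3d)$, so $\tilde O(n^{-\beta})\lesssim\rho$. Lemma A.1 gives $W_2^2(R\mu,\nu)\lesssim\rho$. This completes the proof of Proposition 3.1. ∎

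### A.6 Putting everything together

Let $V_i$ and $V_j'$ be the ranges of $A_i$ and $B_j$.

*The subspaces.* Divide the first half of a sample into $d+1$ blocks of size at least $\lfloor n/(2d+2)\rfloor$. Some block does not increase the span. If the final span misses mass greater than $\varepsilon$, so did the span preceding that block. This has probability at most $(d+1)e^{-\varepsilon\lfloor n/(2d+2)\rfloor}$. Hence, outside probability $e^{-3L}$ per cluster,
$$\mu_i(\mathbb R^D\setminus V_i)\lesssim L/n,\qquad\nu_j(\mathbb R^D\setminus V_j')\lesssim L/n. \tag{12}$$

*Second moments.* By McDiarmid's inequality, the matrix $\int xx^\top d(\hat\mu_i-\mu_i)$ has Frobenius norm $O(\sqrt{L/n})$ outside probability $e^{-3L}$. Its rank is at most $d$, so
$$\sup_{\|T\|\le2}\Big|\int|Tx|^2\,d(\hat\mu_i-\mu_i)\Big|\lesssim\sqrt{L/n}. \tag{13}$$

Apply Proposition 3.1 conditionally on the first halves. Its conclusions for all pairs, together with (12) and (13), fail with probability at most $(S^2+3S)e^{-3L}\le\delta$. We assume that they all hold.

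*Proof of (a).* Let $(\pi,R)$ be admissible, let $j=\pi(i)$, and take $Q$ as in (3). Then
$$W_2(R\mu_i,\nu_j)\le W_2(R\mu_i,B_jQA_i^\top\mu_i)+W_2(QA_i^\top\mu_i,B_j^\top\nu_j)+W_2(B_jB_j^\top\nu_j,\nu_j).$$
The square of the first term is $O(\rho)$ by (3) and (13). The same holds for the second by Proposition 3.1, and for the third by (12).

*Proof of (b).* Let $j=\pi^\star(i)$ and $E=V_i\cap(R^\star)^\top V_j'$. By (12), $\mu_i(\mathbb R^D\setminus E)\lesssim L/n$.

The map $A_i^\top x\mapsto B_j^\top R^\star x$, for $x\in E$, is a linear isometry between subspaces of $\mathbb R^d$. Extend it to $Q^\star\in O(d)$. Then $B_jQ^\star A_i^\top=R^\star$ on $E$, and
$$\mathrm{TV}(Q^\star A_i^\top\mu_i,B_j^\top\nu_j)\lesssim L/n.$$
For a suitable constant $a$, some $Q\in\mathcal A_{ij}$ is therefore within $O(n^{-5})$ of $Q^\star$. By (13), this $Q$ satisfies (3) with $R=R^\star$ when $K$ is large enough.

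If $\Gamma>C_d\rho$, part (a) excludes every $\pi\ne\pi^\star$, and part (b) ensures that an admissible pair exists. This proves Theorem 4.1. ∎

To justify the remark after the theorem, suppose that $Q\in\mathcal A_{ij}$. Extend $B_jQA_i^\top$ from $V_i$ to a rotation $R$ of $\mathbb R^D$. By (12) and the triangle inequality above, $W_2^2(R\mu_i,\nu_j)\lesssim\rho$. For $j\ne\pi^\star(i)$ this forces $\Delta\lesssim\rho$.

## B Proof of Theorem 4.2

All clusters will lie in $\mathbb R^d\subset\mathbb R^D$. For such measures, minimizing $W_2^2(R\alpha,\beta)$ over $O(D)$ or over $O(d)$ gives the same value. Indeed, for a fixed coupling, the optimal cross term in both cases is the nuclear norm of $\mathbb E\,xy^\top$.

It suffices to treat the two terms of $\rho$ separately.

### B.1 Part 1: Independent swaps and random supports

Form $T=\lfloor S/2\rfloor$ independent pairs of clusters. Let $\pi^\star$ swap each pair independently with probability $1/2$. If $S$ is odd, take the last cluster from one further pair and leave it in place.

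Suppose that, for each pair, the Kullback–Leibler divergence between the laws of its data with and without the swap is at most $L/10$. By the Bretagnolle–Huber inequality [19, Lemma 2.6], its Bayes error is at least $\frac14e^{-L/10}=\frac14(\delta/S)^{1/10}$.

We have $TS^{-1/10}\ge3^{-1/10}$ and $\delta\le1/10$, so $\frac T4(\delta/S)^{1/10}\ge1.7\delta$. The posterior factorizes over the pairs. Thus every estimator has average error at least
$$1-e^{-1.7\delta}\ge1.4\delta. \tag{14}$$

The following lemma keeps the clusters apart under all rotations.

**Lemma B.1.** *Fix $Z\subset\mathbb R^d$ with $|Z|\le4k$. Draw $x_1,\dots,x_k$ independently and uniformly from the ball of radius $1/2$. With probability at least $1-Ce^{-k/2}$,*
$$\min_RW_2^2(R\alpha,\beta)\gtrsim k^{-2/d}$$
*for all probability measures $\beta$ supported on $Z$ and $\alpha$ giving mass at least $1/(8k)$ to each $x_i$.*

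*Proof.* Let $\varepsilon=ck^{-1/d}$ with $c$ small. For fixed $R$, each $Rx_i$ lies within $2\varepsilon$ of $Z$ with probability at most $4k(4\varepsilon)^d\le(2e)^{-2}$. At least half of them do so with probability at most $2^k(2e)^{-k}=e^{-k}$.

Take a union bound over an $\varepsilon$-net of $O(d)$, of size $O(k^d)$. Outside probability $Ce^{-k/2}$, every rotation leaves mass at least $1/16$ at distance at least $\varepsilon$ from $Z$. ∎

### B.2 Part 2: The term $\sqrt{L/n}$

Let $k=\lceil C(n/L)^{d/4}\rceil\ge C\log S$ and $\varepsilon=c\sqrt{L/n}$. For each pair, let $\lambda$ be uniform on its own $k$ random points, drawn as in Lemma B.1. The two clusters of the pair are
$$\tfrac12\lambda+(\tfrac14\pm\varepsilon)\delta_0+(\tfrac14\mp\varepsilon)\delta_{e_1}.$$

For large $C$, Lemma B.1 and a union bound give a choice of points for which $C_{ij}\gtrsim k^{-2/d}\gtrsim\sqrt{L/n}$ between different pairs. Fix this choice.

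Within a pair, the masses on the unit sphere differ by $2\varepsilon$, and all other mass has norm at most $1/2$. So $C_{ij}\ge\varepsilon/2$ there. Hence $\Delta\gtrsim\sqrt{L/n}$.

A swap changes the laws of $2n$ observations, each by divergence $O(\varepsilon^2)$. The total is at most $L/10$ for small $c$, and (14) applies.

### B.3 Part 3: The term $(L/n^3)^{1/d}$

Let $k=\lceil C\sqrt{n^3/L}\rceil\ge n$ and $s=n/(2k)$. The two clusters of a pair share $\mathrm{Poi}(n)$ atoms of weight $1$. Each also has $\mathrm{Poi}(2k)$ private atoms of weight $s$. All locations are independent and uniform in the ball of radius $1/2$. Normalize the weights to obtain probability measures.

Consider the Poissonized experiment, in which each atom appears in each sample from its cluster a $\mathrm{Poi}(\text{weight})$ number of times, independently. Each sample is listed in random order. Given the atoms, it is an i.i.d. sequence whose length is Poisson with mean equal to the total weight.

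**The divergence.** The *type* of an observed atom is its vector $a\in\mathbb N^4\setminus\{0\}$ of counts in the four samples of its pair. The numbers of atoms of the different types are independent Poisson variables. Given these numbers, the locations and orderings carry no information about the swap.

Shared atoms contribute $ne^{-4}/a!$ to the mean for type $a$, where $a!=\prod_ia_i!$. The private atoms of a cluster contribute
$$2ke^{-2s}\frac{s^{x+y}}{x!\,y!}$$
to the type with count $x$ in its source sample, count $y$ in the matched target sample, and zeros elsewhere.

The swap leaves the total means for $x=0$ or $y=0$ unchanged. For each $x,y\ge1$ it affects four types. Since $\mathrm{KL}(\mathrm{Poi}(\lambda)\,\|\,\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$, the divergence for a pair is at most
$$\frac{16e^4k^2}n\sum_{x,y\ge1}\frac{s^{2(x+y)}}{x!\,y!}\lesssim\frac{k^2s^4}n\lesssim\frac{n^3}{k^2}.$$
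This is at most $L/10$ for large $C$. So (14) holds in the Poissonized experiment.

**Return to $n$ samples.** Outside probability $CSe^{-cn}$, all numbers of atoms are within a quarter of their means. Each cluster then has total weight in $[1.5n,2.5n]$ and at most $4k$ atoms. At least $k$ of them are private, each with mass at least $1/(5k)$.

Apply Lemma B.1 to all ordered pairs of clusters, and a Poisson tail bound to the sample lengths. Outside total probability $CS^2e^{-cn}$, every sample has at least $n$ points and
$$\Delta\gtrsim k^{-2/d}\gtrsim(L/n^3)^{1/d}.$$
The exceptional probability is at most $\delta/10$ when $L\le c_dn$ and $c_d$ is small.

Suppose that an estimator had error at most $\delta$ on all datasets with this margin. Applied to the first $n$ points of each sample, it would have average error at most $1.1\delta$. This contradicts (14). ∎

## C Proof of Proposition 4.3

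Place all clusters on the line $\mathbb Re_1$, and let $\nu_i=\mu_i$. Take $\mu_1=\delta_{1/4}$ and $\mu_2=\delta_{-1/8}$.

Let $k=\lceil\log_2S\rceil$. Give each $i\ge3$ its own word $b\in\{0,1\}^k$, and let $\mu_i$ be uniform on the points
$$\pm\Big(1-\frac{2l-b_l}{2k^2}\Big),\qquad l=1,\dots,k.$$
For measures on this line, $W_2^2(R\alpha,\beta)$ is a concave function of $R_{11}$. Both it and $H(\pi,\cdot)$ therefore attain their minima at $R=\pm I$. Monotone coupling then gives $\Delta\gtrsim k^{-5}$.

For $i\ge3$, put
$$\chi_i=W_2^2(\hat\mu_i,\hat\nu_i)-W_2^2((-I)\hat\mu_i,\hat\nu_i).$$
These variables are independent. They are symmetric because $\mu_i$ is symmetric.

Let $\frac12+u$ and $\frac12+v$ be the fractions of positive points in the two samples. In the second cost, mass $|u+v|$ must cross a gap of length at least $1$. For the first, leave common mass in place and move only mass $|u-v|$ across the gap. This gives
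$$\chi_i\le4|u-v|+k^{-2}\,\mathrm{TV}(\hat\mu_i,\hat\nu_i)-|u+v|.$$
The middle term has mean at most $k^{-2}\sqrt{2k/n}=o(n^{-1/2})$. By the central limit theorem, $\mathbb P(|\chi_i|\ge n^{-1/2})\ge c$. With probability $1-o(1)$, at least $cn^2/2$ indices satisfy this inequality.

Condition on all the $|\chi_i|$. The Littlewood–Offord inequality [20] states that a randomly signed sum with $N$ terms of size at least $\varepsilon$ falls in a given interval of length $\varepsilon$ with probability $O(N^{-1/2})$. Hence $\mathbb P(|\sum_i\chi_i|\le1)=o(1)$. By symmetry, $\sum_i\chi_i>1$ with probability $1/2-o(1)$.

Let $\pi$ exchange $1$ and $2$. On that event,
$$H(\mathrm{id},I)-H(\pi,-I)=\sum_{i\ge3}\chi_i-\tfrac1{32}>\tfrac14,\qquad H(\mathrm{id},-I)-H(\pi,-I)=\tfrac9{32}>\tfrac14.$$
So the true pairing is not optimal with any rotation.

Finally, spread each atom uniformly over a $d$-dimensional ball of radius $n^{-3}$. This changes $H$ by $O(1/n)$ and $\Delta$ by $O(n^{-3})$. The conclusion therefore also holds for clusters of dimension exactly $d$. ∎
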